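# SHARP ORACLE INEQUALITIES FOR HIGH-DIMENSIONAL *A*-LEARNING WITH A MISSPECIFIED CONTRAST

Claude

*Autonomous unpublished manuscript*

A dynamic treatment regime chooses each treatment from the patient's history. When this history is high-dimensional, penalized *A*-learning estimates a sparse linear regime by backward induction. The first-stage contrast produced by the induction is rarely linear. If its $L_2$ distance from the linear model is $\sigma$, the known bound on the loss in value contains a term of order $\sigma^{4/3}$, which no sample size can reduce.

In this paper, we replace that term by the actual loss of the best sparse linear regime, with leading constant one, and we determine the minimax remainder. Let $r=\sqrt{s\log p/n}+k\log p/n$, where $s$ is the sparsity of the regime and $k$ that of the correct nuisance model. If the first-stage propensity model is correct, the remainder is $r^2+\min(\sigma^{4/3},\sigma^{1/3}r)$, up to a logarithm in the first term and a factor $\sigma^{-o(1)}$ in the second. If only the baseline model is correct, it is $r^2+\sigma^{4/3}$, up to the same logarithm. One estimator attains both rates.

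*Key words and phrases.* *A*-learning, dynamic treatment regime, minimax regret, model misspecification, NP-dimensionality, oracle inequality.

## 1. Introduction.

Chronic diseases are treated through a sequence of decisions, each of which may use everything recorded about the patient so far. *A*-learning [Murphy (2003)] estimates the best such sequence by modeling the contrast between treatments at each stage. It is doubly robust: either the propensity score model or the baseline mean model may be wrong.

Shi, Fan, Song and Lu (2018) extended *A*-learning to covariates of nonpolynomial (NP) dimension. For two stages, their Theorem 7.2 bounds the loss in value by a multiple of

$$\sigma^{4/3}+s\lambda^2\log^2n+n^{-1}.\tag{1.1}$$

Here $\lambda$ is the tuning parameter of a Dantzig selector, and $\sigma$ measures the misspecification of the first-stage contrast. Backward induction creates such misspecification even when the second-stage model is linear. The first term of (1.1) then persists as $n\to\infty$, even if some sparse linear regime is exactly optimal.

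Later work on high-dimensional structural models has weakened the requirements on nuisance estimation [Chernozhukov et al. (2018), Lewis and Syrgkanis (2021)]. Cheng, Chen and Wang (2026) handle a nonlinear terminal model by changing the recursive criterion. A second line of work maximizes an estimated value over a class of rules [Zhang et al. (2013), Kitagawa and Tetenov (2018), Athey and Wager (2021)]. Its general guarantee relative to the best rule in the class is of order $\sqrt{s\log p/n}$, however small $\sigma$ is. Faster rates are known when the class contains the optimal rule and a margin condition holds [Kitagawa and Tetenov (2018)], and for a fixed distribution [Luedtke and Chambaz (2020)]. To our knowledge, the minimax rate as a function of $\sigma$ has not been determined, even for one stage with a known propensity score.

In this paper, we find this rate for two-stage studies with unknown nuisance functions. There are three main points.

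First, we prove an oracle inequality with leading constant one, whose remainder vanishes for every $\sigma$ when the first-stage propensity model is correct. Our estimator leaves the *A*-learning rule only when a lower confidence bound certifies a gain. This device comes from variance penalization and safe policy improvement [Maurer and Pontil (2009), Thomas, Theocharous and Ghavamzadeh (2015)]. The shape of the term $\sigma^{1/3}r$ goes back to localized bounds in classification [Massart and Nédélec (2006)].

Second, the confidence bound must be narrow for rules close to the initial one, although the baseline may be impossible to learn. We build it with calibration weights. The idea is due to Athey, Imbens and Wager (2018), Wang and Shah (2024) and Liu, Wang and Wang (2023), who treat scalar effects. We need a version that is uniform over exponentially many rules and scales with the probability that two rules disagree.

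Third, we prove lower bounds for all procedures. They show that the remainder has three regimes. They also show a limit of double robustness: a correct baseline model alone cannot improve on $\sigma^{4/3}$. Rakhlin, Sridharan and Tsybakov (2017) studied the analogous dependence on misspecification in least squares regression.

Section 2 defines the estimator. Section 3 gives the conditions and error bounds for the contrast parameters. Section 4 contains the main theorem, Section 5 the lower bounds and Section 6 a discussion. All proofs are in the Appendix.

## 2. Calibrated *A*-learning with value search.

### 2.1. *Model and notation.*

A subject contributes $(S,A^{(1)},S^{(2)},A^{(2)},Y)$, with baseline covariates $S\in\mathbb R^q$ and binary treatments. Write $X=(S,A^{(1)},S^{(2)})\in\mathbb R^p$, and let $X^a$ be the history that would arise under first treatment $a$. We assume consistency and sequential randomization. The propensity scores are $\pi^{(1)}(S)$ and $\pi^{(2)}(X)$. As in Shi et al. (2018), the second-stage contrast is linear:

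$$E(Y\mid X,A^{(2)})=h^{(2)}(X)+A^{(2)}X^T\beta_2.$$

Put $V(b)=Y+(X^Tb)_+-A^{(2)}X^Tb$, and define the first-stage baseline and contrast by

$$E\{V(\beta_2)\mid S,A^{(1)}\}=h^{(1)}(S)+A^{(1)}C(S).$$

The optimal rules are $d_1^{\rm opt}=I\{C(S)>0\}$ and $d_2^{\rm opt}=I(X^T\beta_2>0)$. With $\mathcal W(d)=E\{C(S)d(S)\}$, the value of a regime is

$$\mathcal V(d_1,d_2)=\mathcal V(0,d_2^{\rm opt})+\mathcal W(d_1)-E\big[|\beta_2^TX^{d_1}|\,|d_2-d_2^{\rm opt}|(X^{d_1})\big].\tag{2.1}$$

Let $\mathcal D$ consist of the rules $I(S^Tb>0)$ with $\|b\|_0\le s$. The best value of a sparse linear regime is $\mathcal V_s=\sup_{d\in\mathcal D}\mathcal V(d,d_2^{\rm opt})$.

We observe $10n$ independent subjects, split into ten folds of size $n$ with sample averages $\mathbb P_1,\dots,\mathbb P_{10}$. For integers $1\le s\le k$, set

$$\ell=\log(n+p),\qquad \delta=\sqrt{k\ell/n},\qquad r=\sqrt{s\ell/n}+k\ell/n.$$

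Fix a constant $L\ge1$. Let $\mathbb B_m=\{b:\|b\|_0\le m,\ \|b\|_2\le L\}$, and let $\mathcal N_m\subset\mathbb B_m$ be a union, over supports, of $1/n$-nets. Let $\mathcal U_m$ be a union of $1/2$-nets of the unit spheres on supports of size $2m$, or on all coordinates if there are fewer. Both sets can be taken with log-cardinality $O(m\ell)$. Finally, $\pi_a(x)=1/(1+e^{-x^Ta})$.

### 2.2. *Calibrated estimation at one stage.*

Consider a generic stage $(X,A,Y)$ with propensity score $\pi$ and baseline $h$, and three folds with averages $\mathbb P,\mathbb P',\mathbb P''$. The pilot estimates are

$$\tilde\alpha\in\arg\min_{a\in\mathcal N_k}\max_{u\in\mathcal U_k}|\mathbb P\,u^TX(A-\pi_a)|,\qquad \tilde\theta\in\arg\min_{\vartheta\in\mathcal N_k}\max_{u\in\mathcal U_k}|\mathbb P\,u^TX(1-A)(Y-X^T\vartheta)|.$$

Write $\tilde\pi=\pi_{\tilde\alpha}$ and $\tilde h(x)=x^T\tilde\theta$. To each working model we attach an indicator $J$, a residual $R$, an unknown error $\Delta$ and a dictionary $\mathcal F$:

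| Model | $J$ | $R$ | $\Delta$ | $\mathcal F$ |
|---|---|---|---|---|
| Propensity | $1$ | $A-\tilde\pi$ | $\pi-\tilde\pi$ | $\{\pi_a-\tilde\pi:a\in\mathcal N_k,\ \lVert a-\tilde\alpha\rVert_2\le K_1\delta\}$ |
| Baseline | $1-A$ | $Y-\tilde h$ | $h-\tilde h$ | $\{x^T\vartheta-\tilde h:\vartheta\in\mathcal N_k,\ \lVert\vartheta-\tilde\theta\rVert_2\le K_1\delta\}$ |

Given a function $\phi$ of $X$, an observable variable $T$ and $t\in(0,1]$, we estimate $E(\Delta\phi T)$ as follows. Put

$$N(t)=\sqrt t\,\exp\{K_2\sqrt{\log(e/t)}\}.$$

Among vectors $g\in\mathbb R^n$, indexed by the third fold, with $g_i=0$ whenever $J_i=0$, let $\hat g$ be the shortest one satisfying

$$\mathbb P''g^2\le N(t)^2,\qquad \mathbb P''g^4\le K_2,\qquad \max_{f\in\mathcal F}|\mathbb P''fg-\mathbb P'f\phi T|\le\delta^2N(t).\tag{2.2}$$

Take $\hat g=0$ if there is none. The estimate is $\mathbb P''\hat gR$, denoted by $\hat D_\pi(\phi,T,t)$ or $\hat D_h(\phi,T,t)$ according to the model.

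The corrected *A*-learning equations are

$$\begin{aligned}\Psi_u(b)={}&\mathbb P'\big[u^TX(A-\tilde\pi)(Y-\tilde h-AX^Tb)\big]\\&-\hat D_\pi\Big(u^TX,\frac{(1-A)(Y-\tilde h)}{1-\tilde\pi},1\Big)-\hat D_h(u^TX,A-\tilde\pi,1).\end{aligned}$$

The contrast estimate minimizes $\max_{u\in\mathcal U_s}|\Psi_u(b)|$ over $b\in\mathcal N_s$.

### 2.3. *Backward induction and value search.*

The procedure uses a parameter $\bar\sigma\in[0,\infty]$, which limits how far the search may move from the *A*-learning rule.

1. Apply Section 2.2 to $(X,A^{(2)},Y)$ on folds 1–3, obtaining $\hat\beta_2$. Set $\hat d_2=I(X^T\hat\beta_2>0)$ and $\hat V=V(\hat\beta_2)$.

2. Apply Section 2.2 to $(S,A^{(1)},\hat V)$ on folds 4–6, obtaining $\hat\beta_1$ and $\tilde\pi$. Set $\tilde d=I(S^T\hat\beta_1>0)$. If $\bar\sigma\le r$, stop with $\hat d_1=\tilde d$.

3. For each pattern of decisions that $\mathcal D$ produces on fold 7, choose one representative $d$. Keep it if
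$$\mathbb P_8\{|S^T\hat\beta_1|\,|d-\tilde d|\}\le K_3\bar\sigma^{4/3}.\tag{2.3}$$
Put $t_d=\min(1,\mathbb P_8|d-\tilde d|+r^{2/3})$ and $\operatorname{pen}(d)=K_3rN(t_d)$.

4. Write $A=A^{(1)}$ and $T=\hat V\{A/\tilde\pi^2+(1-A)/(1-\tilde\pi)^2\}$. Using folds 9 and 10 as $\mathbb P'$ and $\mathbb P''$, compute
$$\hat\psi(d)=\mathbb P_9\Big[(d-\tilde d)\hat V\Big\{\frac A{\tilde\pi}-\frac{1-A}{1-\tilde\pi}\Big\}\Big]-\hat D_\pi(d-\tilde d,T,t_d).$$
Add $\tilde d$ to the candidates, with $\hat\psi(\tilde d)=\operatorname{pen}(\tilde d)=0$. Let $\hat d_1$ maximize $\hat\psi(d)-\operatorname{pen}(d)$.

The estimated regime is $\hat d=(\hat d_1,\hat d_2)$. Both of its rules are linear and $s$-sparse.

## 3. Error bounds for $\hat\beta_2$ and $\hat\beta_1$.

We assume throughout that $\delta\le n^{-\varepsilon}$ for a fixed $\varepsilon>0$. The symbols $\bar c$ and $\lesssim$ involve constants depending only on $L$ and $\varepsilon$, and $n$ exceeds such a constant. The tuning constants $K_1,K_2,K_3$ are chosen large enough in the order of their use, afresh at each stage. "With high probability" means with probability at least $1-\bar cn^{-2}$.

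CONDITION 1. For all $v\in\mathbb R^p$ with $\|v\|_0\le2k$, we have $E(v^TX)^2\ge\|v\|_2^2/L$ and $\|v^TX^a\|_{\psi_2}\le L\|v\|_2$ for $a=0,1$.

CONDITION 2. The variables $Y$ and $1/\{\pi^{(j)}(1-\pi^{(j)})\}$, $j=1,2$, have $L_m$ norm at most $e^{Lm}$ for every $m\ge1$.

CONDITION 3. We have $\beta_2\in\mathbb B_s$, and $\|C(S)-S^T\beta_1\|_{L_2}\le\sigma\le L$ for some $\beta_1\in\mathbb B_s$. Each of $S^T\beta_1$, $\beta_2^TX^0$ and $\beta_2^TX^1$ lies in $[-t,t]$ with probability at most $Lt$, for all $t>0$.

CONDITION 4. At each stage $j$, at least one of the following holds.

(P) $\pi^{(j)}=\pi_\alpha$ for some $\alpha\in\mathbb B_k$.

(B) $h^{(j)}(x)=x^T\theta$ for some $\theta\in\mathbb B_k$.

REMARK 3.1. Conditions 1 and 3 correspond to the sub-Gaussian, restricted eigenvalue and bounded density conditions of Shi et al. (2018). We impose them on both potential histories because the last term of (2.1) is evaluated under the new first-stage rule. The weak overlap in Condition 2 follows from (P), after enlarging $L$. Under (B), it is an additional assumption. We need no minimum signal strength, and the wrong working model need not have a sparse limit.

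Call a variable $Z$ *moderate* if $\|Z\|_{L_m}\le e^{\bar cm}$ for all $m\ge1$. Subexponential variables and exponentials of sub-Gaussian variables are moderate. So are sums and products of a bounded number of moderate variables, and their conditional expectations.

LEMMA 3.1. *Consider a stage satisfying Conditions 1 and 2, with the pilots held fixed. Let $T$ be moderate. Let $\Phi$ be a fixed family of at most $e^{\bar cs\ell}$ functions with $\|\phi(X)\|_{\psi_2}\lesssim1$ and $\Pr(\phi\ne0)\le t_\phi\in[r^{2/3},1]$. For the baseline model, take $t_\phi=1$. With high probability, the following hold for all $\phi\in\Phi$.*

(i) *If $\|\Delta-f^*\|_{\psi_2}\lesssim r$ for some $f^*\in\mathcal F$, then $|\hat D(\phi,T,t_\phi)-E(\Delta\phi T)|\lesssim rN(t_\phi)$.*

(ii) *If $t_\phi=1$ and $\|E(T\mid X)\|_{L_2}\lesssim\delta$, then $\hat D(\phi,T,1)=0$.*

Part (ii) gives double robustness: when one working model is right, the correction based on the other is exactly zero.

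THEOREM 3.1. *Under Conditions 1–4, with high probability,*

$$\|\hat\beta_2-\beta_2\|_2\lesssim r,\qquad\|\hat\beta_1-\beta_1\|_2\lesssim r+\sigma.$$

## 4. Oracle inequalities for the value function of the estimated regime.

Let $\chi(\sigma)=\exp\{\bar c\sqrt{\log(e+1/\sigma)}\}$, with $\bar c$ large enough. This factor is bounded when $\sigma$ is bounded away from zero, and it grows more slowly than any power of $1/\sigma$. We read the minimum below as zero when $\sigma=0$.

THEOREM 4.1. *Assume Conditions 1–4, and let $\bar\sigma\ge\sigma$.*

(a) *Whichever working models are correct,*

$$\mathcal V(d^{\rm opt})-E\mathcal V(\hat d)\lesssim r^2\log(e/r)+\bar\sigma^{4/3}.$$

(b) *If* (P) *holds at the first stage, then*

$$\mathcal V(d^{\rm opt})-E\mathcal V(\hat d)\le\{\mathcal V(d^{\rm opt})-\mathcal V_s\}+\bar c\Big[r^2\log(e/r)+\min\{\sigma^{4/3},\ \sigma^{1/3}\chi(\sigma)\,r\}\Big].\tag{4.1}$$

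*Moreover, $\mathcal V(d^{\rm opt})-\mathcal V_s\lesssim\sigma^{4/3}$.*

REMARK 4.1. The bound (4.1) does not involve $\bar\sigma$. Taking $\bar\sigma=\infty$, one needs no knowledge of $\sigma$ in part (b). A finite $\bar\sigma$ serves only to protect against a wrong propensity model.

REMARK 4.2. If $k\le\sqrt{sn/\ell}$, then $r^2\asymp s\ell/n$. The estimation term is then at most that of (1.1), where $\lambda\gtrsim\sqrt{\log p/n}$, whenever $\log p\gtrsim\log n$. The main gain concerns $\sigma^{4/3}$, which (4.1) replaces by the loss that every sparse linear regime must incur, plus a vanishing term. If $d_1^{\rm opt}\in\mathcal D$, the whole bound tends to zero at any fixed $\sigma$.

REMARK 4.3. This gain cannot be obtained by a better analysis of the *A*-learning rule. Let $G$ be standard normal, $B=I(|G|\le t)$ for small $t$, and $G_0=(1-B)\operatorname{sign}(G)$. Take $S=(1,G,G_0)$ and $C=(1-B)G+tB$, and assign treatment by a fair coin. Then $\|C-G\|_{L_2}=\sigma\asymp t^{3/2}$, and the linear rule $I(G_0+1/2>0)$ is optimal. Since $E\{S(C-G)\}=O(t^2)$, the population *A*-learning coefficient is $(0,1,0)+O(t^2)$. Its rule withholds treatment from about half of $\{B=1\}$ and loses an amount of order $t^2\asymp\sigma^{4/3}$.

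## 5. Minimax lower bounds.

Let $\mathcal P_\pi$ and $\mathcal P_h$ be the sets of laws satisfying Conditions 1–4 with (P) and (B), respectively, at the first stage. Define

$$\mathcal R(\mathcal P)=\inf_{\hat d}\sup_{P\in\mathcal P}\{\mathcal V_s-E\mathcal V(\hat d)\}.$$

The infimum is over all procedures based on $10n$ subjects. They may return nonlinear regimes.

THEOREM 5.1. *Let $L$ exceed a sufficiently large absolute constant. Suppose that $2\le s\le k$, $q\ge\max(n,k^3)$, $q+2\le p\le q^2$ and $0\le\sigma\le1$. With $\chi_0(\sigma)=\exp\{\sqrt{\log(1/\sigma)}/3\}$,*

$$\mathcal R(\mathcal P_\pi)\gtrsim r^2+\min\Big[\sigma^{4/3},\ \sigma^{1/3}\big\{\chi_0(\sigma)\sqrt{s\ell/n}+k\ell/n\big\}\Big],\qquad\mathcal R(\mathcal P_h)\gtrsim r^2+\sigma^{4/3}.$$

Apart from the factors $\log(e/r)$ and $\chi$, Theorems 4.1 and 5.1 give the following minimax rates.

| Misspecification | Propensity model correct | Only baseline model correct |
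|---|---|---|
| $\sigma\le r^{3/2}$ | $r^2$ | $r^2$ |
| $r^{3/2}\le\sigma\le r$ | $\sigma^{4/3}$ | $\sigma^{4/3}$ |
| $r\le\sigma\le1$ | $\sigma^{1/3}r$ | $\sigma^{4/3}$ |

REMARK 5.1. The presence of $\chi_0$ shows that $\chi$ cannot be replaced by a power of $\log(1/\sigma)$. A sub-Gaussian design allows overlap to be poor exactly among the patients whose best treatment is in doubt.

## 6. Discussion.

### 6.1. *Computation.*

The estimator uses exhaustive search and tuning constants that depend on $L$ and $\varepsilon$. It identifies what is statistically possible. We do not claim a polynomial-time implementation, whereas the Dantzig step of Shi et al. (2018) is a linear program.

### 6.2. *Remaining gaps.*

The upper and lower bounds differ by $\log(e/r)$ in the first term. In the second, they differ by the constant in the exponent of $\chi$, and by the factor $\chi$ on $k\ell/n$. We have also used common sparsity bounds for the two stages. We do not determine the sharp rate when the second stage is much less sparse than the first.

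## APPENDIX: PROOFS

Each fold is analyzed conditionally on the preceding ones. We often use $\delta^2\le r\le2\delta$.

### A.1. *Three preliminary lemmas.*

If $Z$ is moderate and $\Pr(Z\ne0)\le t\le1$, Hölder's inequality with $m=\sqrt{\log(e/t)}$ gives

$$\|Z\|_{L_2}\le t^{(1-1/m)/2}\|Z\|_{L_{2m}}\le\sqrt t\,\exp\{\bar c\sqrt{\log(e/t)}\}.\tag{A.1}$$

LEMMA A.1. *Let $\ell\le x\lesssim k\ell$. Consider at most $e^x$ variables satisfying $|Z|\le\mathcal E\xi_Z$, where $\mathcal E$ is one moderate variable and $\|\xi_Z\|_{\psi_1}\lesssim1$. With high probability, all of them satisfy*

$$|\mathbb P_jZ-EZ|\lesssim(\|Z\|_{L_2}+r^{1/3})\sqrt{x/n}.$$

PROOF. Rescale so that $\|\xi_Z\|_{\psi_1}\le1$. Let $M=n^{\varepsilon/4}$ and $\bar Z=ZI(\mathcal E\le M)$. Since $\Pr(\mathcal E>M)\lesssim n^{-8}$, with high probability no observation is truncated, and $|EZ-E\bar Z|\lesssim n^{-4}\|Z\|_{L_2}$.

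For integers $m\ge2$, split according to whether $\xi_Z\le8\log n$. Using $E\xi_Z^{2m}\le2(2m)!$ and the Cauchy–Schwarz inequality, we obtain

$$E|\bar Z|^m\le m!\,(8M\log n)^{m-2}(EZ^2+8M^2n^{-4}).$$

By Bernstein's inequality, outside an event of probability $2e^{-3x}$,

$$|\mathbb P_j\bar Z-E\bar Z|\lesssim\big(\|Z\|_{L_2}+Mn^{-2}+M\log n\sqrt{x/n}\big)\sqrt{x/n}.$$

The last two terms in parentheses are $\lesssim n^{\varepsilon/3}\delta\le\delta^{2/3}\le r^{1/3}$. A union bound completes the proof. □

LEMMA A.2. *Let $m\le k$ and $b_0\in\mathbb B_m$. Suppose that, for all $u\in\mathcal U_m$ and $b\in\mathcal N_m$,*

$$\big|\Psi_u(b)-E\{w_b\,u^TX\,X^T(b_0-b)\}\big|\le\eta,$$

*where $0<w_b\le1$ and $1/w_b$ is moderate, uniformly in $b$. Then any minimizer $\hat b$ of $\max_u|\Psi_u(b)|$ satisfies $\|\hat b-b_0\|_2\lesssim\eta+1/n$.*

PROOF. Put $v=b_0-\hat b$ and $w=w_{\hat b}$. Comparison with a net point near $b_0$ gives $|E(w\,u^TX\,v^TX)|\lesssim\eta+1/n$ on $\mathcal U_m$. The bound extends, with a factor 2, to all $2m$-sparse unit vectors. Take $u=v/\|v\|_2$ and use

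$$E\{w(v^TX)^2\}\ge\frac{\{E(v^TX)^2\}^2}{E\{(v^TX)^2/w\}}\gtrsim\|v\|_2^2.\qquad\square$$

Let $U=S^T\beta_1$, $d^\circ=I(U>0)$ and $\Lambda(d)=E(|U|\,|d-d^\circ|)$. The next lemma uses standard margin arguments [Audibert and Tsybakov (2007), Qian and Murphy (2011)].

LEMMA A.3. *Every first-stage rule $d$ satisfies*

$$\Pr(d\ne d^\circ)\le2\{L\Lambda(d)\}^{1/2},\qquad|\mathcal W(d^\circ)-\mathcal W(d)-\Lambda(d)|\le\Lambda(d)/2+\bar c\sigma^{4/3}.\tag{A.2}$$

*If $d=I(S^Tb>0)$ with $b\in\mathbb B_s$ and $\|b-\beta_1\|_2\le\rho$, then $\Lambda(d)\lesssim\rho^2\log(e+1/\rho)$. This last statement also holds with $(X^a,\beta_2)$ in place of $(S,\beta_1)$.*

PROOF. Let $t=\Pr(d\ne d^\circ)$. At least half of this mass has $|U|>t/(2L)$, so $\Lambda(d)\ge t^2/(4L)$. The second expression in (A.2) equals $|E(C-U)(d^\circ-d)|\le\sigma\sqrt t\lesssim\sigma\Lambda(d)^{1/4}$, and Young's inequality applies.

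For the last claim, let $Z=S^T(b-\beta_1)$. Disagreement implies $|U|\le|Z|$, so

$$\Lambda(d)\le Ly^2+E\{|Z|I(|Z|>y)\}.$$

Take $y=\bar c\rho\sqrt{\log(e+1/\rho)}$ and use the sub-Gaussian tail of $Z$. □

Applying (A.2) first to $d_1^{\rm opt}$ and then to $d$ yields

$$\mathcal W(d_1^{\rm opt})-\mathcal W(d)\lesssim\Lambda(d)+\sigma^{4/3}.\tag{A.3}$$

### A.2. *Proof of Lemma 3.1.*

Write $t=t_\phi$, and set

$$g^*=\frac{J\phi\,E(T\mid X)}{\Pr(J=1\mid X)},\qquad g^\circ=g^*I(|g^*|\le n^{\varepsilon/4}).$$

Every $f\in\mathcal F$ has $\|f\|_{\psi_2}\lesssim\delta$ and $E(fg^*)=E(f\phi T)$. As $g^*$ is moderate, $|Ef(g^*-g^\circ)|\lesssim\delta n^{-2}$.

By (A.1), the variables $g^\circ$, $\phi T$, $fg^\circ/\delta$ and $f\phi T/\delta$ have $L_2$ norm at most $N_0=\sqrt t\exp\{\bar c\sqrt{\log(e/t)}\}$, where $\bar c$ does not depend on $K_2$. Also $N_0\ge r^{1/3}$. Lemma A.1 with $x\asymp k\ell$ gives, uniformly in $f$ and $\phi$,

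$$|\mathbb P'f\phi T-Ef\phi T|+|\mathbb P''fg^\circ-Ef\phi T|\lesssim\delta^2N_0.\tag{A.4}$$

With $x\asymp s\ell$, it gives $\mathbb P''(g^\circ)^2\lesssim N_0^2+r\lesssim N_0^2$. Hoeffding's inequality and a union bound give $\mathbb P''(g^\circ)^4\lesssim1+n^\varepsilon\sqrt{s\ell/n}\lesssim1$. Thus $g^\circ$ satisfies (2.2) for large $K_2$.

In case (ii), $|Ef\phi T|\le\|f\phi\|_{L_2}\|E(T\mid X)\|_{L_2}\lesssim\delta^2$. By (A.4), zero is feasible, so $\hat g=0$.

In case (i), put $e=J(R-\Delta)$ and write

$$\hat D=\mathbb P''\hat ge+\mathbb P''\hat gf^*+\mathbb P''\hat g(\Delta-f^*).$$

Lemma A.1 gives $\mathbb P''(\Delta-f^*)^2\lesssim r^2$, so the third term is $O\{rN(t)\}$. By (2.2), (A.4) and $\|\phi T\|_{L_2}\le N_0$, the second is within $O\{rN(t)\}$ of $E(\Delta\phi T)$.

For the first term, condition on the other folds and on all $(X_i,J_i)$ in the third fold. Then $\hat g$ is fixed, and the $e_i$ are independent and centered, with conditional variances $v_i^2$. Theorem 2.1 of Bercu and Touati (2008) states that independent centered square-integrable variables $Z_i$ satisfy

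$$\Pr\Big\{\Big|\sum Z_i\Big|\ge y,\ \sum(Z_i^2+EZ_i^2)\le z\Big\}\le2e^{-y^2/(2z)}.$$

For the propensity model, $\mathbb P''\hat g^2(e^2+v^2)\le2N(t)^2$. For the baseline model, $e$ and $v$ are moderate, so with high probability

$$\mathbb P''\hat g^2(e^2+v^2)\le K_2^{1/2}\{\mathbb P''(e^2+v^2)^2\}^{1/2}\lesssim1$$

for all $\phi$. In both cases, a union bound over $\Phi$ gives $|\mathbb P''\hat ge|\lesssim N(t)\sqrt{s\ell/n}$. □

### A.3. *Proof of Theorem 3.1.*

Consider a generic stage whose contrast satisfies $\|C-X^T\beta\|_{L_2}\le\sigma'$, with $\beta\in\mathbb B_s$. Assume either (P) or the relaxed form $\|h-X^T\theta\|_{\psi_2}\lesssim r$ of (B). We show that the estimation error is $\lesssim r+\sigma'$.

Under (P), we have $\pi-\pi_a=w_aX^T(\alpha-a)$, where $1\ge w_a\ge e^{-|X^T\alpha|-|X^Ta|}/4$. Lemmas A.1 and A.2 give $\|\tilde\alpha-\alpha\|_2\lesssim\delta$. Under (B), the same lemmas with $w=1-\pi$ give $\|\tilde\theta-\theta\|_2\lesssim\delta$. For large $K_1$, Lemma 3.1(i) therefore applies to the correct model.

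By Lemma A.1, uniformly over $\mathcal U_s\times\mathcal N_s$, the first term of $\Psi_u(b)$ is within $O(r)$ of

$$D_u+E\{u^TX\,\pi(1-\tilde\pi)(C-X^Tb)\},\qquad D_u=E\{u^TX(\pi-\tilde\pi)(h-\tilde h)\}.$$

The two multipliers $T$ in $\Psi_u$ have conditional means $(h-\tilde h)(1-\pi)/(1-\tilde\pi)$ and $\pi-\tilde\pi$, respectively.

- Under (P), Lemma 3.1 gives $\hat D_h=0$ and
$$\hat D_\pi=D_u-E\{u^TX(\pi-\tilde\pi)^2(h-\tilde h)/(1-\tilde\pi)\}+O(r)=D_u+O(r).$$
- Under (B), it gives $\hat D_\pi=0$ and $\hat D_h=D_u+O(r)$.

In either case, Lemma A.2 applies with $w=\pi(1-\tilde\pi)$ and $\eta\lesssim r+\sigma'$. This proves the generic claim, and $\sigma'=0$ gives the bound for $\hat\beta_2$.

For the first stage, $|\hat V-V(\beta_2)|\le|X^T(\hat\beta_2-\beta_2)|$. By sequential randomization and Condition 1, for $a=0,1$,

$$\big\|E\{\hat V-V(\beta_2)\mid S,A^{(1)}=a\}\big\|_{\psi_2}\le\|(\hat\beta_2-\beta_2)^TX^a\|_{\psi_2}\lesssim r.\tag{A.5}$$

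Since $\hat V$ is moderate, the generic claim applies with $\sigma'=\sigma+O(r)$. □

### A.4. *Proof of Theorem 4.1.*

Every regime has loss $O(1)$, so the exceptional events contribute $O(n^{-2})\lesssim r^2$. We work outside them. By Theorem 3.1 and Lemma A.3, the last term of (2.1) is $\lesssim r^2\log(e/r)$, whatever $\hat d_1$ is. It remains to study $\mathcal W(\hat d_1)$. The final assertion of the theorem is (A.3) with $d=d^\circ$.

*Step 1: the initial rule.* Let $\rho=\bar c(r+\sigma)$ bound $\|\hat\beta_1-\beta_1\|_2$. Lemma A.3 gives $\Lambda(\tilde d)\lesssim\rho^2\log(e+1/\rho)\lesssim\rho^{4/3}$. By (A.3),

$$\mathcal W(d_1^{\rm opt})-\mathcal W(\tilde d)\lesssim r^2\log(e/r)+\sigma^{4/3}.\tag{A.6}$$

This proves both parts when $\bar\sigma\le r$, since then $\sigma^{4/3}\le\sigma^{1/3}r$. Assume from now on that $\bar\sigma>r$.

*Step 2: the candidates.* By Sauer's lemma, $\mathcal D$ produces at most $q^s(2n+1)^s\le e^{3s\ell}$ patterns on $2n$ points. Put $Z_d=|S^T\hat\beta_1|\,|d-\tilde d|$. Hölder's inequality gives $\|Z_d\|_{L_2}\lesssim(EZ_d)^{1/3}$. By Lemma A.1 and Young's inequality, all representatives satisfy

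$$|\mathbb P_8Z_d-EZ_d|\le EZ_d/2+\bar cr^{4/3},\qquad\Pr(d\ne\tilde d)\le t_d\le\Pr(d\ne\tilde d)+2r^{2/3}.$$

Moreover, by (A.2),

$$\begin{aligned}|\Lambda(d)-\Lambda(\tilde d)-EZ_d|&=|E\{S^T(\beta_1-\hat\beta_1)(\tilde d-d)\}|\\&\lesssim\rho\{\Lambda(d)+\Lambda(\tilde d)\}^{1/4}.\end{aligned}$$

Another use of Young's inequality yields

$$\Lambda(d)+\rho^{4/3}\asymp\mathbb P_8Z_d+\rho^{4/3},\tag{A.7}$$

with constants independent of $K_3$. Every rule passing (2.3) thus has $\Lambda(d)\lesssim\bar\sigma^{4/3}$. Together with (A.3) and (A.6), this proves part (a).

*Step 3: the confidence bounds.* Assume (P) at the first stage. Let $\mu_a=E(\hat V\mid S,A=a)$, which is moderate, and let $\Delta=\pi^{(1)}-\tilde\pi$. Direct calculation gives

$$E\Big[\hat V\Big\{\frac A{\tilde\pi}-\frac{1-A}{1-\tilde\pi}\Big\}-\Delta T\,\Big|\,S\Big]=\mu_1-\mu_0-\Delta^2\Big\{\frac{\mu_1}{\tilde\pi^2}-\frac{\mu_0}{(1-\tilde\pi)^2}\Big\}.$$

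By (A.5), the right-hand side is within $O(r+\delta^2)=O(r)$ of $C$ in $L_2$. Multiply by $d-\tilde d$ and take expectations. The result is within $O(r\sqrt{t_d})$ of $\mathcal W(d)-\mathcal W(\tilde d)$.

The sampling error of the first term of $\hat\psi(d)$ is $O\{rN(t_d)\}$, by Lemma A.1 and (A.1). The error of the second term has the same order, by Lemma 3.1(i). For large $K_3$, every candidate therefore satisfies

$$|\hat\psi(d)-\{\mathcal W(d)-\mathcal W(\tilde d)\}|\le\operatorname{pen}(d).$$

By the definition of $\hat d_1$,

$$\mathcal W(\hat d_1)\ge\mathcal W(d)-2\operatorname{pen}(d)\quad\text{for every candidate }d.\tag{A.8}$$

Taking $d=\tilde d$ shows that (A.6) also holds for $\hat d_1$. This proves (4.1) when $\sigma\le r$, and it gives the first entry of the minimum in general.

*Step 4: the case $\sigma>r$.* Fix $d^*\in\mathcal D$ with $\mathcal W(d^*)\ge\sup_{\mathcal D}\mathcal W-r^2$, and let $d^\dagger$ be its representative on fold 7.

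We use the $\epsilon$-net theorem [Blumer et al. (1989)]. Suppose that a class of sets produces at most $H$ patterns on $2n$ points, and that $n\eta\ge8$. Then the probability that a sample of size $n$ misses some member of mass at least $\eta$ is at most $2H2^{-n\eta/2}$.

Applied to the sets $\{d\ne d^*\}$, this gives $\Pr(d^\dagger\ne d^*)\lesssim s\ell/n\le r^2$ with high probability. Since $\|C\|_{L_3}\lesssim1$,

$$\mathcal W(d^\dagger)\ge\sup_{\mathcal D}\mathcal W-\bar cr^{4/3}\ge\mathcal W(d^\circ)-\bar c\sigma^{4/3}.$$

Hence $\Lambda(d^\dagger)\lesssim\sigma^{4/3}$ by (A.2). By (A.7), $d^\dagger$ passes (2.3) for large $K_3$. Also (A.2) gives $\Pr(d^\dagger\ne\tilde d)\lesssim\sigma^{2/3}$, so $t_{d^\dagger}\lesssim\sigma^{2/3}$.

For $t\le t'\le1$, we have $N(t)\le e^{K_2^2/2}N(t')$. Thus $\operatorname{pen}(d^\dagger)\lesssim\sigma^{1/3}\chi(\sigma)r$. Finally, (A.8) and $r^{4/3}\le\sigma^{1/3}r$ give

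$$\sup_{\mathcal D}\mathcal W-\mathcal W(\hat d_1)\lesssim\sigma^{1/3}\chi(\sigma)r.\qquad\square$$

### A.5. *Proof of Theorem 5.1.*

*Step 1: reduction to one stage.* Given a law of $(S,A,Y')$, put $A^{(1)}=A$. Independently draw a standard normal vector $S^{(2)}$, with first coordinate $G'$, and a fair coin $A^{(2)}$. Set

$$Y=Y'+A^{(2)}G'-G'_+.$$

Then (P) holds at the second stage, $X^T\beta_2=G'$ and $V(\beta_2)=Y'$. The added variables carry no information. By (2.1), it suffices to bound $\sup_{\mathcal D}\mathcal W-E\mathcal W(\hat d_1)$ from below.

*Step 2: the design.* Let $c$ be a small absolute constant and $t=c\sigma^{2/3}$. Take

$$S=(1,G,G_0,H,Z,W),\qquad G_0=\operatorname{sign}(G)I(|G|>t).$$

Here $G,Z,W$ are independent and standard normal, and $Z,W$ each have dimension at least $q/3$. We use two scenarios:

- I: $B=1$ and $C_0=G$.
- II (for $\sigma>0$): $B=I(|G|\le t)$ and $C_0=(1-B)G$.

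Write $p_B=EB$, so that $t/3\le p_B\le t$ in scenario II. Let $H=H_0+\lambda B$, where $H_0$ is an independent random sign. We take $\lambda=0$, except in scenario II of Step 3, where $\lambda=\sqrt{\log(1/t)}$. Since $Ee^{\lambda^2B}\le2$, the design is sub-Gaussian.

The variables $G,G_0$ are centered, and

$$E(xG+yG_0)^2\ge E\{(xG+y)^2I(G>1)\}\gtrsim x^2+y^2.$$

Appending a sub-Gaussian coordinate whose mean conditional variance is bounded below preserves the eigenvalue bound, up to a constant. This applies to $H$ and to $A$, so Condition 1 holds. In every construction below, $Y'$ and the logit of the propensity score are sub-Gaussian, so Condition 2 holds.

In Steps 3 and 4, the contrast is $C=C_0+\tau B\eta$. Here $\eta=\pm1$, or $\eta=u^TZ$ for an $(s-1)$-sparse unit vector $u$.

- In scenario I, we take $\tau\le1$. Then $C$ is itself $s$-sparse and linear, with bounded density.
- In scenario II, we take $\tau\le t$. Then $\|C-G\|_{L_2}\le2t^{3/2}\le\sigma$, and the rules $I(G_0+\gamma\eta>0)\in\mathcal D$ attain the optimal value as $\gamma\downarrow0$.

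In both scenarios, Condition 3 holds and the regret of $d$ is $E[|C|\,|d-I(C>0)|]$.

For two such contrasts $C,C'$, the regrets of any rule sum to at least $E\{\min(|C|,|C'|)I(CC'<0)\}$. Suppose that $(\eta,\eta')=(1,-1)$, or that $u^Tu'\le1/2$. This expectation is then at least some $\omega$ with

$$\omega\gtrsim\tau^2\ \text{ in scenario I},\qquad\omega\gtrsim t\tau\ \text{ in scenario II}.\tag{A.9}$$

In scenario I, integrate over $G$ between $-\tau\eta$ and $-\tau\eta'$ on the event $|\eta|,|\eta'|\le1$. In scenario II, restrict to $B=1$. In the Gaussian case, the remaining expectations are positive continuous functions of $u^Tu'\in[-1,1/2]$.

We also need one counting bound. The intersection size $\nu$ of two independent uniform $m$-subsets of the coordinates of $Z$, or of $W$, satisfies

$$\Pr(\nu\ge j)\le(3k^2/q)^j\le q^{-j/4},\qquad m\le k.\tag{A.10}$$

*Step 3: the terms involving $s$.* By (A.10) and a greedy construction, there are at least $q^{(s-1)/8}$ unit vectors $u$ that are $(s-1)$-sparse and have pairwise inner products at most $1/2$. Let $\Pr(A=1\mid S)=1/(1+e^H)$ and $Y'=AC+e$, with independent $e\sim N(0,1)$. Both (P) and (B) hold.

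The Kullback–Leibler divergence of each sample law from the one with $\eta=0$ is at most $5n\tau^2p_Be^{1-\lambda}$. Choose

$$\tau=c\sqrt{s\ell/n}\ \text{ in I},\qquad\tau=\min\{t,\ ce^{\lambda/2}\sqrt{s\ell/(nt)}\}\ \text{ in II}.$$

Since $\ell\le3\log q$, the divergence is at most a quarter of the log-cardinality for small $c$. A rule with regret below $\omega/2$ identifies $u$. Fano's inequality and (A.9) give the lower bounds

$$s\ell/n\qquad\text{and}\qquad\min\{\sigma^{4/3},\ \sigma^{1/3}\chi_0(\sigma)\sqrt{s\ell/n}\}.$$

*Step 4: the terms involving $k$.* We hide a sparse confounding direction, in the spirit of Cai and Guo (2017). Choose

$$\tau=ck\ell/n\ \text{ in I},\qquad\tau=\min\{t,\ ck\ell/(n\sqrt t)\}\ \text{ in II}.$$

Put $a^2=\tau\sqrt{p_B}$ and $b^2=\tau/\sqrt{p_B}$. Then $ab=\tau$, $a^2=p_Bb^2\le ck\ell/n$ and $b\le1/4$.

Under $P_0$, let $A$ be a fair coin and $Y'=A(C_0+\tau B)+e$. Let $v$ be the normalized indicator of a $(k-1)$-subset. Obtain $P_v$ from $P_0$ by adding $\zeta v$ to $W$, where

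$$\zeta=a(1+b^2B)(2A-1)+bBe.$$

The shift is sub-Gaussian and is centered given $(G,H,Z)$, so Condition 1 is preserved. Gaussian conditioning shows that, under $P_v$,

$$\operatorname{logit}\pi^{(1)}=2av^TW,\qquad E(e\mid S,A)=\frac{bB\,v^TW}{1+b^2B}-abB(2A-1).$$

Thus (P) holds and the contrast is $C_0-\tau B$. In scenario I, (B) holds as well.

The one-observation likelihood ratio is $\exp(\zeta v^TW-\zeta^2/2)$. Since $\zeta^2\le8a^2+2b^2Be^2$, we have $E\exp(x\zeta^2)\le\exp(12a^2x)$ for $0\le x\le1$. Let $\bar P$ be the uniform mixture of the sample laws under $P_v$. For small $c$, (A.10) gives

$$1+\chi^2(\bar P,P_0^{\otimes10n})=E\exp\Big(v^Tv'\sum_i\zeta_i^2\Big)\le E\exp\Big(\frac{120na^2\nu}{k-1}\Big)\le Eq^{\nu/8}\le1+2q^{-1/8}.$$

The total variation distance is therefore at most $1/2$.

By Jensen's inequality, the density of $S$ under $P_v$ is at least $\exp\{-E(\zeta^2\mid G)/2\}\ge e^{-1}$ times its density under $P_0$. Let $R_\pm(d)$ be the regrets for $C_0\pm\tau B$, computed with the latter density. The regret is $R_+$ under $P_0$ and at least $R_-/e$ under $P_v$. Since $R_++R_-\ge\omega$, we have $E_0R_++\bar ER_-\ge\omega/2$. This gives the lower bounds

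$$(k\ell/n)^2\qquad\text{and}\qquad\min(\sigma^{4/3},\ \sigma^{1/3}k\ell/n).$$

Steps 3 and 4 prove the bound for $\mathcal P_\pi$. Their scenario I laws also belong to $\mathcal P_h$, so $\mathcal R(\mathcal P_h)\gtrsim r^2$.

*Step 5: an unrestricted propensity score.* We use the random-cell argument of Robins and Ritov (1997) in scenario II. Partition the range of $Z_1$ into $M$ equiprobable cells. Give each cell an independent random sign, and let $\kappa(S)$ be the sign of the cell containing $Z_1$. Draw one further sign $\iota$. Given these signs, let

$$\Pr(A=1\mid S)=\tfrac12+\tfrac14\kappa,\qquad Y'=AC_0+e,\qquad E(e\mid S,A)=\iota AtB(1-2\kappa),$$

with $e\in\{-1,1\}$. The baseline is zero, and $C=C_0+\iota tB(1-2\kappa)$ satisfies $\|C-G\|_{L_2}\le4t^{3/2}\le\sigma$. Each of these laws is in $\mathcal P_h$.

Averaging over $\kappa$ gives $E\{(\tfrac12+\tfrac14\kappa)(1-2\kappa)\}=0$. Consider the event that the $10n$ subjects and a new subject occupy distinct cells. On this event, the data are independent of $\iota$ and of the new subject's cell sign. The prior average of $E\mathcal W(\hat d_1)$ is therefore at most $E(C_0)_++O(n^2/M)$.

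The rule $I(G_0+\iota/2>0)\in\mathcal D$ has prior average gain $E(C_0)_++tp_B/2$. Letting $M\to\infty$ gives

$$\mathcal R(\mathcal P_h)\ge tp_B/2\gtrsim\sigma^{4/3}.\qquad\square$$
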